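# Recovering the Evidence Distribution from Reward-Rate Maximization in Sequential Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision rule that maximizes reward rate depends on the distribution of the evidence, which an outside observer usually cannot see. We solve the corresponding inverse problem for two simple hypotheses with arbitrary i.i.d. observations, known rewards, and either no deadline or a geometric deadline of known rate. The data are only the set of priors and delays at which sampling is strictly better than an immediate guess. Without a deadline, this set determines the law of the likelihood ratio through an explicit inversion formula. With a deadline, it determines, when nonempty, exactly that law truncated at the maximal width of the continuation region. In both cases it determines the distribution of optimal choices and decision times. The proof rests on a differential system for the Bayes risk from which the unknown densities cancel. For symmetric problems the system is a wave equation in the prior and the sampling cost, and Krein's theory of strings gives a necessary and sufficient condition for a curve to be an optimal boundary. For any finite number of distinct discrete hypotheses with common support and no deadline, we show that the maximum reward rate, as a function of priors, delays, and rewards, determines the experiment.

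**Key words.** reward-rate maximization, sequential probability ratio test, inverse optimal stopping, Krein string, speed-accuracy trade-off

**AMS subject classifications.** 62L15, 60G40, 34A55, 62B15

## 1. Introduction

Optimality is a standard benchmark for decisions made under time pressure. In psychology and neuroscience, the benchmark is often the rule that earns the most reward per unit time [5]. Computing it requires the distribution of the evidence. An experimenter controls the priors, rewards, and delays, but the evidence arises inside the subject. The usual remedy is to assume a parametric form, most often Gaussian, so that an apparent failure of optimality may only be a failure of that assumption.

Dayanik and Yu [6] removed a similar ambiguity concerning the class of policies. For known densities and a geometric deadline, they maximized the reward rate over all decision rules by solving an inverse Bayes-risk problem for one unknown number, the sampling cost. Their reduction has a further consequence. By changing the prior and the delay, the experimenter moves an optimal subject through a whole family of Bayes-risk problems with the same densities.

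Our goal is to invert that family when the densities themselves are unknown. A subject observes i.i.d. variables with density $f_1$ or $f_2$, and at some time names one of the two. For some priors and delays it is best to answer without sampling, a behavior that has been studied experimentally [19]. Call the set of all other priors and delays the *sampling region*. Our main result, for known rewards and no deadline, is that

$$\text{the sampling region determines the law of } Y=\log(f_1/f_2) \text{ under both hypotheses.}$$

Thus it determines the experiment up to equivalence in the sense of Blackwell [4]. No smoothness, symmetry, or moment assumption is needed. Under a known geometric deadline, a nonempty sampling region determines exactly a truncation of $Y$. In either case, *knowing when an optimal subject samples at all determines how long she samples and how often she errs.*

Suppose in addition that the hypotheses are symmetric and equally rewarded. Let $W(\pi,c)$ be the Bayes risk at prior $\pi$ and sampling cost $c$, and let $\pm b(c)$ be the optimal log-odds boundaries. We prove that, in the sense of distributions,

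$$W_{cc}=b'(c)^2\,\pi^2(1-\pi)^2\,W_{\pi\pi}.$$

Bellman's equation is nonlocal and contains the densities, whereas this equation is local and contains only the boundary. It also leads to a characterization of all curves $b$ that can occur. All of these results concern exact data on a continuum of conditions. We do not address estimation from finitely many trials.

The closest earlier inverse results concern diffusions. Alfonsi and Jourdain [2] and Ekström and Hobson [9] recover a volatility from perpetual option prices, in the spirit of Dupire's equation [8]. Kruse and Strack [16] find payoffs that make a given stopping rule optimal, and Fudenberg et al. [10] identify the drift and boundary of a Brownian decision model. Dörpinghaus et al. [7] test optimality through decision-time distributions. For random walks, Kwaśnicki [17] recovers the step law from a space-time Wiener–Hopf factor, whereas our data contain no decision times. For known densities, the passage from boundaries to costs goes back to Wald and Wolfowitz [20], and exact boundaries are available for special families [1]. To our knowledge, recovery of the densities from the boundaries is new.

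Section 2 derives the differential system. Section 3 uses it to prove the inversion, uniqueness, and characterization theorems. Section 4 treats more than two hypotheses, for discrete observations with common support and no deadline. Section 5 gives examples.

## 2. Two hypotheses: A differential system for the Bayes risk

We show in turn that

- the sampling region is equivalent to the Bayes boundaries as functions of the cost (section 2.1);
- excursions from these boundaries obey a linear system in the width of the continuation region (section 2.2);
- optimality eliminates the unknown coefficients of that system (section 2.3).

### 2.1. Reward rates and stopping boundaries

Under $\mathbb P_j$, the observations are i.i.d. with density $f_j$ with respect to a common $\sigma$-finite measure. Hypothesis $j$ has prior $\pi_j$, and identifying it correctly pays $r_j$. An independent deadline $\Theta$ satisfies $\mathbb P\{\Theta>n\}=q^n$, where $q=1-p\in(0,1]$. The case $p=0$ means that there is no deadline. For a stopping time $\tau$ and terminal decision $\mu$, put

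$$R_j=\mathbb E_j[q^\tau 1_{\{\mu=j\}}],\qquad N_j=\mathbb E_j\sum_{n<\tau}q^n .$$

We admit the rules with $N_j<\infty$ whenever $\pi_j>0$.

As in [6], a decision takes $T_0\ge1$ steps to register and is rewarded only if $\tau+T_0<\Theta$. We also allow a pause of real length $D\ge0$ between trials. The expected reward is $q^{T_0}\sum_j\pi_jr_jR_j$, and a trial lasts $((\tau+T_0)\wedge\Theta)+D$. The maximum reward rate is therefore

$$V(\pi,d)=\sup_{(\tau,\mu)}\frac{\sum_j\pi_jr_jR_j}{d+\sum_j\pi_jN_j},\qquad d=q^{-T_0}\Big(D+\sum_{n<T_0}q^n\Big).\tag{1}$$

Guessing earns $G/d$, where $G=\max_j\pi_jr_j$. The sampling region is

$$\mathcal C=\{(\pi,d):V(\pi,d)>G/d\}.$$

We let $d$ range over $(0,\infty)$. The choice $T_0=1$ realizes every $d\ge1/q$. Smaller values carry no information when only two hypotheses are rewarded, since sampling then earns at most $2qG/(d+1)\le G/d$.

Until section 4 there are two hypotheses, $f_1\ne f_2$, and $\pi_j,r_j>0$. Write

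$$\kappa_j=1/r_j,\qquad x=\log\frac{r_1\pi_1}{r_2\pi_2},\qquad g(x)=\max\{e^x,1\},$$

$$U(x,c)=\sup_{(\tau,\mu)}\big\{e^x(R_1-c\kappa_1N_1)+R_2-c\kappa_2N_2\big\},\qquad c>0 .$$

Clearing the denominator in (1) gives the equivalence of [6]:

$$V(\pi,d)>c\iff r_2\pi_2U(x,c)>cd.\tag{2}$$

Hence $V(\pi,\cdot)$ and $U(x,\cdot)$ determine each other. Taking $c=G/d$ shows that the bijection $(\pi,d)\mapsto(x,G/d)$ carries $\mathcal C$ onto $\{U>g\}$.

Let $Y\in[-\infty,\infty]$ be the log-likelihood ratio of one observation, and let $S_n$ be that of the first $n$. By standard optimal stopping theory ([6, section 2], [18, Chapter 4]), $U=\max\{g,C\}$, where

$$C(x,c)=-c(\kappa_1e^x+\kappa_2)+q\,\mathbb E_2U(x+Y,c)+qe^x\,\mathbb P_1\{Y=\infty\}\tag{3}$$

and $U(-\infty,c)=1$. Here $C$ is the supremum over rules with $\tau\ge1$. It is optimal to stop when $x+S_n$ first enters $\{U=g\}$ and to decide by its sign.

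The function $C$ is convex in $e^x$, and it is continuous and strictly decreasing in $c$. Moreover,

$$C(x,c)\le(q-c\kappa_1)e^x+q-c\kappa_2 .\tag{4}$$

Thus $C-g$ is a convex function of $e^x\in(0,1]$ with a negative limit at $0$. The same holds for $e^{-x}(C-g)$ as a function of $e^{-x}\in(0,1]$.

Assume that $\mathcal C\neq\varnothing$, and let $\bar c$ solve $C(0,\bar c)=1$. It follows that $\{x:U>g\}$ is empty for $c\ge\bar c$. For $c<\bar c$ it is an interval $(a(c),b(c))$ containing $0$, whose endpoints are the only zeros of $C-g$. The functions $-a$ and $b$ are continuous and strictly decreasing, and they tend to $0$ at $\bar c$. Put

$$\ell(c)=b(c)-a(c),\qquad \ell_0=\ell(0+).$$

If $p>0$, then (4) gives $\max\{-a,b\}\le\log(q/p)$. If $p=0$, comparison with a large fixed sample shows that $\mathcal C$ is always nonempty and that $-a,b\to\infty$ as $c\downarrow0$.

### 2.2. Excursions from the boundaries

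For $\ell>0$, let $T^+$ and $T^-$ be the first times $n\ge1$ at which $S_n\notin(0,\ell)$ and $S_n\notin(-\ell,0)$, respectively. Both have geometric tails. For $z\ge0$, with $e^{0\cdot(-\infty)}=1$, define the following functions of $\ell$:

$$\begin{aligned}
A_z&=\mathbb E_2\sum_{n<T^+}q^ne^{zS_n},& B_z&=\mathbb E_2\sum_{n<T^-}q^ne^{zS_n},\\
H_z&=1-\mathbb E_2[q^{T^+}e^{zS_{T^+}};S_{T^+}\le0],& L_z&=\mathbb E_2[q^{T^-}e^{zS_{T^-}};S_{T^-}\le-\ell],\\
H^*&=\mathbb E_1[q^{T^+};S_{T^+}\ge\ell],& L^*&=1-\mathbb E_1[q^{T^-};S_{T^-}\ge0].
\end{aligned}$$

Their limits at $\ell=0$ satisfy

$$\begin{gathered}A_z=B_z=1,\qquad H_z=1-q\mathbb E_2[e^{zY};Y\le0],\qquad H^*=q\mathbb P_1\{Y>0\},\\ H_z+L_z=H^*+L^*=w_0:=1-q\mathbb P_2\{Y=0\}.\end{gathered}\tag{5}$$

Call $n\ge1$ an *upper record* if $0<S_k\le S_n$ for $1\le k\le n$, and a *lower record* if $S_n\le S_k<0$ for $1\le k\le n$. Define measures on $(0,\infty)$ by

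$$\alpha(dt)=\sum_nq^n\mathbb P_2\{n\text{ is an upper record},\,S_n\in dt\},$$
$$\beta(dt)=\sum_nq^n\mathbb P_2\{n\text{ is a lower record},\,-S_n\in dt\}.$$

Their masses on $(0,\ell)$ are at most $A_0(\ell)$ and $B_0(\ell)$. We call $u=(u_1,u_2)$ a *$z$-solution* if

$$u_1(\ell)=u_1(0)+\int_{(0,\ell)}e^{zt}u_2(t)\,\alpha(dt),\qquad u_2(\ell)=u_2(0)+\int_{(0,\ell)}e^{-zt}u_1(t)\,\beta(dt).\tag{6}$$

This is a version, with measure coefficients, of the systems of Baxter [3] and Krein [15]. See Kemperman [13] for related two-sided exit identities. We prove the form needed here.

**Lemma 1.** *The pairs $(A_z,B_z)$ and $(H_z,-L_z)$ are $z$-solutions, and $(H^*,-L^*)$ is a $1$-solution.*

*Proof.* Split a nonempty path in $(0,\ell)$ at its last upper record, of height $t$. Measured from that record, the rest of the path stays in $(-t,0)$. This gives the equation for $A_z$. Lower records give the equation for $B_z$. The same split, applied to a path that exits $(0,\ell)$ downward, gives

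$$1-H_z(\ell)=q\mathbb E_2[e^{zY};Y\le0]+\int_{(0,\ell)}e^{zt}L_z(t)\,\alpha(dt).$$

Next, sum $q^ne^{zS_n}$ over the lower records $n\le T^-$ and take expectations. Classify these records first by whether $S_n>-\ell$, and then by the preceding lower record, if there is one. The two counts give

$$\int_{(0,\ell)}e^{-zt}\beta(dt)+L_z(\ell)=q\mathbb E_2[e^{zY};Y<0]+\int_{(0,\ell)}e^{-zt}(1-H_z(t))\,\beta(dt).$$

Thus $(H_z,-L_z)$ satisfies (6).

Finally, interchanging the hypotheses replaces $(\alpha,\beta,H_0,L_0)$ by $(e^{-t}\beta,e^t\alpha,L^*,H^*)$. This proves the last assertion. ∎

### 2.3. Elimination of the evidence distribution

Regard $a$, $b$, and $c$ as continuous monotone functions of $\ell\in[0,\ell_0)$. At either boundary, sampling once and continuing optimally has value $g$. The identities $C(a,c)=1$ and $C(b,c)=e^b$ therefore read

$$\eta:=\begin{pmatrix}H_0+c\kappa_2A_0\\-L_0+c\kappa_2B_0\end{pmatrix}=\begin{pmatrix}e^a(H^*-c\kappa_1A_1)\\-e^b(L^*+c\kappa_1B_1)\end{pmatrix}.\tag{7}$$

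In particular, $\eta_1\ge c\kappa_2$ and $\eta_2\le-c\kappa_1$.

For a $z$-solution $u$, write $\bar u=(e^{-zb}u_1,e^{-za}u_2)$. Set

$$v_z=(e^{-zb}A_z,\,e^{-za}B_z),\qquad w=\det(\eta,v_0),\qquad [u,v]=\frac{\det(u,v)}{w}.$$

Since $A_0,B_0\ge1$, we have $w\ge\eta_1-\eta_2\ge c(\kappa_1+\kappa_2)$. The coordinates of a vector $u$ in the basis $(v_0,-\eta)$ are $([\eta,u],[v_0,u])$. In this moving basis, the measures $\alpha$ and $\beta$ disappear. Primes below denote derivatives in $c$.

**Proposition 2.** *The boundaries are locally Lipschitz on $(0,\bar c]$, with $a'>0>b'$ almost everywhere. Their left derivatives at $\bar c$ exist and satisfy*

$$1-q\mathbb P_2\{Y=0\}=(\kappa_1+\kappa_2)\Big(\frac1{a'(\bar c)}-\frac1{b'(\bar c)}\Big).\tag{8}$$

*Put $k=\kappa_1e^{a+b}$ and $h=k+\kappa_2$. Then $J=[v_0,v_1]$ is the unique locally Lipschitz solution of*

$$hJ'=a'b'-\kappa_2J(a'+b'+kJ),\qquad J(\bar c)=0,\tag{9}$$

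*and $J>0$ on $(0,\bar c)$. With $\lambda=kJ$, the coordinates $y=([\eta,\bar u],[v_0,\bar u])$ of every $z$-solution are locally Lipschitz and satisfy*

$$y'=\left\{\begin{pmatrix}0&\kappa_2\\0&0\end{pmatrix}-z\begin{pmatrix}-\lambda&h\\-(a'+\lambda)(b'+\lambda)/h&\;a'+b'+\lambda\end{pmatrix}\right\}y .\tag{10}$$

*Moreover, $[\eta,v_1]=1$.*

*Proof.* All differentials are Stieltjes measures in $\ell$, and all functions are left-continuous. Write

$$\nabla u=du-\Omega u,\qquad \Omega=\begin{pmatrix}0&\alpha\\\beta&0\end{pmatrix}.$$

Since $\ell=b-a$, equation (6) gives, for every $z$-solution,

$$\nabla\bar u=-z\operatorname{diag}(db,da)\,\bar u.\tag{11}$$

(a) *The boundaries.* The first expression in (7) gives $\nabla\eta=\kappa_2v_0\,dc$. With $u^*=(H^*,-L^*)$, the second expression is $\eta=e^{a+b}(\bar u^*-c\kappa_1v_1)$. It gives

$$\nabla\eta=\operatorname{diag}(da,db)\,\eta-kv_1\,dc .$$

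Comparing the two, we obtain

$$\operatorname{diag}(da,db)\,\eta=(kv_1+\kappa_2v_0)\,dc.\tag{12}$$

The bounds on $\eta_1$ and $\eta_2$ now give the Lipschitz property and the signs of $a'$ and $b'$. The densities in (12) have limits at $\ell=0$, where $\eta_1a'=\eta_2b'=\kappa_1+\kappa_2$ and $w_0=\eta_1-\eta_2$. This proves (8).

(b) *A product rule.* Suppose that $\nabla u$ and $\nabla v$ have no atoms, and let $\rho=\sum_t\alpha\{t\}\beta\{t\}\delta_t$. The matrix $\Omega$ has trace zero, and the jumps of $u$ and $v$ at $t$ are $\Omega\{t\}u$ and $\Omega\{t\}v$. Therefore

$$d\det(u,v)=\det(\nabla u,v)+\det(u,\nabla v)-\det(u,v)\,d\rho .$$

Since $\nabla v_0=0$ and $\nabla\eta$ is parallel to $v_0$, we get $dw=-w\,d\rho$. At a jump, $\det(u,v)$ and $w$ are multiplied by the same factor, which is nonzero by the lower bound on $w$. Hence $[u,v]$ is continuous. Differentiating $\det(u,v)=w[u,v]$ gives

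$$d[u,v]=[\nabla u,v]+[u,\nabla v].\tag{13}$$

(c) *The system.* By (11) and (13),

$$d[\bar u^*,v_1]=-(da+db)[\bar u^*,v_1].$$

So $[\eta,v_1]=e^{a+b}[\bar u^*,v_1]$ is constant, and by (5) it equals $1$. Thus $v_1=v_0-J\eta$.

Let $\Lambda=\operatorname{diag}(b',a')$. Because $\operatorname{diag}(a',b')=(a'+b')I-\Lambda$, equation (12) becomes

$$\Lambda(-\eta)=hv_0+(a'+b'+\lambda)(-\eta).$$

This gives the second column of the matrix of $\Lambda$ in the basis $(v_0,-\eta)$. The trace $a'+b'$ and determinant $a'b'$ determine the first column. The result is the second matrix in (10). By (11) and (13),

$$[\eta,\bar u]'=\kappa_2[v_0,\bar u]-z[\eta,\Lambda\bar u],\qquad [v_0,\bar u]'=-z[v_0,\Lambda\bar u],$$

which is (10).

For $z=1$ and $y=(1,J)$, the second row of (10) is (9). Uniqueness follows from Gronwall's inequality. Finally, view (9) as a linear equation for $J$ with the negative forcing term $a'b'/h$. Integrating backward from $\bar c$ gives $J>0$. ∎

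## 3. Two hypotheses: Solution of the inverse problem

The coefficients of (9) and (10) involve only the rewards and the boundaries. From this we obtain

- formulas for the value function and the evidence distribution (section 3.1);
- an exact description of what the sampling region determines (section 3.2);
- a wave equation and a characterization of optimal boundaries in symmetric problems (section 3.3).

### 3.1. Inversion formulas

Let $F(c,z)$ and $F^\sharp(c,z)$ be the first components of the solutions of (10) with $y(\bar c)=(1,0)$ and $y(\bar c)=(0,1)$, respectively.

**Theorem 3.** *For $0<c<\bar c$ and $z>0$,*

$$z(z-1)\int_{\mathbb R}e^{-zx}\big(U(x,c)-g(x)\big)\,dx=F(c,z)-1,\tag{14}$$

$$\left|\,q\,\mathbb E_2(1-e^{zY})^+-\kappa_2\bar c-\frac{F^\sharp(c,z)}{F(c,z)}\right|\le\frac{e^{-zb(c)}}{F(c,z)} .\tag{15}$$

*For fixed $c$, the right side of (15) is $O(e^{-z\ell(c)})$ as $z\to\infty$. If $p=0$, then*

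$$\mathbb E_2(1-e^{zY})^+=\kappa_2\bar c+\lim_{c\downarrow0}\frac{F^\sharp(c,z)}{F(c,z)},\qquad z\ge1.\tag{16}$$

*Proof.* At $\bar c$ we have $v_z=v_0$, so Proposition 2 gives

$$F=[\eta,v_z]=\frac{\eta_1e^{-za}B_z-\eta_2e^{-zb}A_z}{w}\ge\frac{\eta_1}{w}\,e^{-za}.\tag{17}$$

(a) Since $U$ is convex in $e^x$, the distribution $\sigma_c=U_{xx}-U_x$ is a finite nonnegative measure on $[a,b]$. Let $\theta_a$ and $\theta_b$ be its masses at the endpoints. Applying $\partial_x^2-\partial_x$ to (3) gives

$$\sigma_c(E)=q\,\mathbb E_2[\sigma_c(E+Y);Y>-\infty]\qquad\text{for Borel }E\subset(a,b).$$

Iterate this identity. The remainder vanishes because the walk leaves bounded intervals. Thus $\sigma_c$ is the discounted occupation measure of the walk with steps $-Y$, started from $\theta_a\delta_a+\theta_b\delta_b$ and killed when a step lands outside $(a,b)$. In particular,

$$\int e^{-zx}\sigma_c(dx)=(\theta_b,\theta_a)\cdot v_z .$$

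On the other hand, $g''-g'=\delta_0$ and $U-g$ has compact support. By integration by parts, the same transform equals $1$ plus the left side of (14). So it equals $1$ at $z=0$ and at $z=1$.

The linear functionals $u\mapsto(\theta_b,\theta_a)\cdot u$ and $u\mapsto[\eta,u]$ therefore agree on $v_0$ and $v_1$. These vectors are independent because $J>0$, so the functionals coincide. This proves (14), together with

$$F(c,z)=\int e^{-zx}\sigma_c(dx),\qquad \theta_a=\frac{\eta_1}{w}>0,\qquad\theta_b=-\frac{\eta_2}{w}>0.\tag{18}$$

(b) Take $u=(H_z,-L_z)$. By (5), its coordinates at $\bar c$ are $(t,-1)$, where

$$t=H_z(0)-\eta_1(0)=q\,\mathbb E_2(1-e^{zY})^+-\kappa_2\bar c .$$

Hence $[\eta,\bar u]=tF-F^\sharp$ for all $c$. Since $0\le H_z\le1$ and $0\le L_z\le e^{-z\ell}$,

$$|tF-F^\sharp|\le\frac{\eta_1-\eta_2}{w}\,e^{-zb}\le e^{-zb}.$$

This is (15), and (17) gives the stated order.

By (18), $F$ is convex in $z$ with $F(c,0)=F(c,1)=1$. So $F\ge1$ for $z\ge1$. When $p=0$ we have $b(c)\to\infty$ as $c\downarrow0$, and (16) follows. ∎

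### 3.2. Uniqueness of the evidence distribution

Write $Y^{[\ell]}=\max\{-\ell,\min\{Y,\ell\}\}$. We say that two experiments *agree up to level $\ell$* if, under each hypothesis, they give $Y^{[\ell]}$ the same law. Agreement up to level $\infty$ is Blackwell equivalence. A tilde marks the second experiment.

**Theorem 4.** *Consider two binary experiments with the same rewards and the same $p\in[0,1)$. Suppose that the first has a nonempty sampling region.*

(i) *For $0<c_0<\bar c$, their continuation regions coincide for all $c\ge c_0$ if and only if the experiments agree up to level $\ell(c_0)$.*

(ii) *The following are equivalent: $\mathcal C=\tilde{\mathcal C}$; $V=\tilde V$; the experiments agree up to level $\ell_0$.*

*In particular, for $p=0$ the sampling region determines the experiment up to Blackwell equivalence.*

*Proof.* Let $\ell=\ell(c_0)$, and suppose that the regions coincide for $c\ge c_0$. By Proposition 2, the experiments have the same $F(c_0,\cdot)$ and $F^\sharp(c_0,\cdot)$. Since

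$$\mathbb E_2(1-e^{zY})^+=z\int_0^\infty e^{-zt}\,\mathbb P_2\{Y<-t\}\,dt,$$

Theorem 3 gives

$$\int_0^\ell e^{-zt}\big(\mathbb P_2\{Y<-t\}-\tilde{\mathbb P}_2\{Y<-t\}\big)\,dt=O(e^{-z\ell}),\qquad z\to\infty.$$

An integrable function on $[0,\ell]$ whose Laplace transform obeys this bound vanishes almost everywhere [11, Lemma 2.5]. This step is borrowed from the proof of the local Borg–Marchenko theorem in [11]. By right-continuity, the probabilities $\mathbb P_2\{Y<-t\}$ agree for $0\le t<\ell$.

Interchanging the hypotheses replaces $(a,b)$ by $(-b,-a)$. So the probabilities $\mathbb P_1\{Y>t\}$ also agree for $0\le t<\ell$. The atoms at zero agree by (8). Since $\mathbb P_1\{Y\in dy\}=e^y\mathbb P_2\{Y\in dy\}$ on $\mathbb R$, both laws agree on $(-\ell,\ell)$. We also know $\mathbb P_2\{Y\le-\ell\}$ and $\mathbb P_1\{Y\ge\ell\}$, and total mass determines the other two tails.

Conversely, suppose that the experiments agree up to level $\ell$, and fix $c\in[c_0,\bar c]$. Let $C^*$ be the right side of (3), computed with the second experiment but with the function $U$. For $x\in[a,b]$, the last two terms of (3) equal

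$$q\mathbb E_2[U(x+Y,c);|Y|<\ell]+q\mathbb P_2\{Y\le-\ell\}+qe^x\mathbb P_1\{Y\ge\ell\}.$$

So $C^*=C$ on $[a,b]$. The function $C^*$ is convex in $e^x$, satisfies (4), and equals $g$ at $a$ and $b$. Hence $C^*<g$ outside $[a,b]$, and $U$ solves the Bellman equation of the second experiment.

The difference $\Delta=|U-\tilde U|$ is bounded, has compact support, and satisfies $\Delta(x)\le\tilde{\mathbb E}_2\Delta(x+Y)$. Iterating gives $\Delta=0$, because $S_n\to-\infty$ under $\tilde{\mathbb P}_2$. For $c>\bar c$, both value functions equal $g$ by monotonicity. This proves (i).

Letting $c_0\downarrow0$ and using (2) proves (ii). ∎

*Remark 5.* A step of size at least $\ell_0$ exits every continuation interval. Under the conditions in (ii), the optimal first-exit rules of the two experiments therefore give $(\tau,\mu)$ the same law, under each hypothesis and at every prior and delay.

### 3.3. Symmetric problems and the wave equation

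Call the problem *symmetric* if $r_1=r_2=1$ and the law of $Y$ under $\mathbb P_1$ equals that of $-Y$ under $\mathbb P_2$. Then $a=-b$. With $\pi=\pi_1$, the Bayes risk is $W(\pi,c)=1-(1-\pi)U(x,c)$. Including the nondecision time, as in [6], only rescales $W$ and adds an affine function of $c$.

**Theorem 6.** *In every symmetric problem with a nonempty sampling region, both $F$ and $F^\sharp$ solve*

$$\varphi''=z(z-1)\,b'(c)^2\,\varphi .\tag{19}$$

*Moreover, as distributions on $(0,1)\times(0,\bar c)$,*

$$W_{cc}=b'(c)^2\,\pi^2(1-\pi)^2\,W_{\pi\pi},\tag{20}$$

*where $W_{\pi\pi}$ is a measure in $\pi$ for each $c$.*

*Proof.* Here $k=1$, $h=2$, and $\lambda=J$. Equations (9) and (10) become

$$2J'=-b'^2-J^2,\qquad y_1'=zJy_1+(1-2z)y_2,\qquad y_2'=\tfrac z2(J^2-b'^2)y_1-zJy_2 .$$

Differentiate the middle equation and substitute. The terms in $y_2$ and in $J^2$ cancel, leaving (19).

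By (14), (18), and (19),

$$\partial_c^2\int e^{-zx}(U-g)\,dx=b'^2\int e^{-zx}\sigma_c(dx).$$

Integrate against a test function of $c$. Uniqueness of Laplace transforms of compactly supported measures gives

$$U_{cc}=b'^2\sigma_c=b'^2(U_{xx}-U_x).\tag{21}$$

The substitution $x=\log(\pi/(1-\pi))$ turns this into (20). ∎

When arbitrarily weak evidence can occur, it is enough to know the reward rate near even priors.

**Corollary 7.** *Consider two symmetric problems with the same $p$. Suppose that the first has a nonempty sampling region and satisfies $\mathbb P_2\{0<Y<\varepsilon\}>0$ for every $\varepsilon>0$. If $V=\tilde V$ on $I\times(0,\infty)$ for some open interval $I\ni1/2$, then the experiments agree up to level $\ell_0$.*

*Proof.* By (2), $U=\tilde U$ on $I'\times(0,\infty)$ for an open interval $I'\ni0$. So the problems have the same $\bar c$, and $\sigma_c=\tilde\sigma_c$ on $I'$.

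With positive probability, the walk $b-S_n$ reaches $I'$ by small steps without being killed. Since $\theta_b>0$, part (a) of the proof of Theorem 3 gives $\sigma_c(I')>0$. Then (21) forces $b'^2=\tilde b'^2$ almost everywhere. Hence $b=\tilde b$, and Theorem 4 applies. ∎

Equation (19) describes a string with mass density $b'^2$. We use Krein's uniqueness theorem in the following form [14]. Let $\mathfrak m$ be a locally finite measure on $[0,l)$, and let $\varphi$ solve

$$\varphi(s,\zeta)=1+\zeta\int_{[0,s]}(s-t)\,\varphi(t,\zeta)\,\mathfrak m(dt).$$

Then the function $\zeta\mapsto\int_0^l\varphi(s,\zeta)^{-2}ds$ on $(0,\infty)$ determines both $l$ and $\mathfrak m$.

**Theorem 8.** *Let $p\in[0,1)$ and $\bar c>0$. A function $b$ on $(0,\bar c]$ with $b(\bar c)=0$ is the optimal upper boundary of a symmetric problem with critical cost $\bar c$ if and only if it has a strictly decreasing, locally Lipschitz extension to $(-p,\bar c]$ with the following property. If $\varphi$ solves (19) with $\varphi(\bar c)=1$ and $\varphi'(\bar c)=0$, then*

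$$1-(4z-2)\int_{-p}^{\bar c}\frac{dc}{\varphi(c,z)^2}=\int_{[0,\infty)}e^{-zt}\,\nu(dt),\qquad z>1,\tag{22}$$

*for some nonnegative measure $\nu$ with $\int(1+e^{-t})\,\nu(dt)\le2q$. For $p=0$, the experiment is given by*

$$\mathbb P_1\{Y=0\}=\nu\{0\},\qquad \mathbb P_1\{Y\in dt\}=\tfrac12\nu(dt),\qquad \mathbb P_1\{-Y\in dt\}=\tfrac12e^{-t}\nu(dt)\tag{23}$$

*for $0<t<\infty$, with the remaining mass at $+\infty$.*

*Proof.* (a) *Necessity for $p=0$.* We have $F=\varphi$, while $F^\sharp(\bar c)=0$ and $(F^\sharp)'(\bar c)=1-2z$. The Wronskian of (19) is constant, so

$$\frac{F^\sharp(c,z)}{F(c,z)}=(2z-1)\int_c^{\bar c}\frac{ds}{\varphi(s,z)^2}.$$

The first row of (7) at $\ell=0$, together with symmetry, gives $2\bar c=2\mathbb P_2\{Y<0\}+\mathbb P_2\{Y=0\}-1$. Substituting both identities in (16) shows that the left side of (22) equals

$$\mathbb P_1\{Y=0\}+2\,\mathbb E_1[e^{-zY};Y>0].$$

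This proves (22) with $\nu$ as in (23). The mass condition holds because $\int(1+e^{-t})\,\nu(dt)=2\mathbb P_1\{Y<\infty\}$.

(b) *Sufficiency for $p=0$.* Define a law on $[-\infty,\infty]$ by (23), and let the second hypothesis be its reflection. The log-likelihood ratio is then the identity map. The two laws differ, because the left side of (22) is less than $1$.

By (a), the optimal boundary $\tilde b$ of this experiment satisfies (22) with the same $\nu$. Apply Krein's theorem with $\zeta=z(z-1)$, measuring $s$ backward from the critical cost. The two critical costs coincide and $b'^2=\tilde b'^2$ almost everywhere. Hence $b=\tilde b$.

(c) *The case $p>0$.* Modify the experiment so that each observation reveals the true hypothesis with probability $p$ and is otherwise unchanged. The Bellman equation of the modified experiment, with no deadline and cost $c+p$, is exactly that of the original with cost $c$. By the uniqueness argument in the proof of Theorem 4, the value functions coincide.

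The modified experiments are precisely the symmetric ones with $\mathbb P_1\{Y=\infty\}\ge p$, which is the stated mass condition. The result follows from (a) and (b) after shifting the cost by $p$. ∎

## 4. Multihypothesis sequential testing: Discrete observations

With $m\ge3$ hypotheses, Theorem 4 recovers each pairwise likelihood ratio. To recover their joint law, we give small prior weight to unrewarded hypotheses and examine how the reward rate responds. The argument requires discrete observations, such as spike counts. We leave the general case open.

Let $e_1,\dots,e_m$ be the unit vectors, and put $Z=(\log(f_i/f_2))_{i\ne2}$.

**Theorem 9.** *Let $p=0$, and let $f_1,\dots,f_m$ be distinct and strictly positive on a common countable set. Suppose that another experiment with $m$ hypotheses has the same maximum reward rate for every prior in the closed simplex, every delay, and each reward vector $e_i+e_2$, $i\ne2$. Then $Z$ has the same law in both experiments under each hypothesis, so the experiments are Blackwell equivalent.*

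*Proof.* Apply Theorem 4 to priors supported on $\{i,2\}$. Each coordinate of $Z$ has the same law in both experiments under hypotheses $i$ and $2$. In particular, the second experiment also has mutually absolutely continuous hypotheses and discrete $Z$. It suffices to compare the laws of $Z$ under $\mathbb P_2$.

(a) *A perturbed problem.* Take rewards $e_1+e_2$, fix $c<\bar c$, and keep the notation of section 2 for the pair $(f_1,f_2)$. For $\gamma=(\gamma_3,\dots,\gamma_m)$ with positive entries, write $|\gamma|=\sum_j\gamma_j$ and

$$\mathcal U(x,\gamma)=\sup_{(\tau,\mu)}\Big\{e^x(R_1-cN_1)+R_2-cN_2-\sum_{j\ge3}\gamma_jN_j\Big\}.$$

The argument for (2), with prior proportional to $(e^x,1,\gamma/c)$, shows that both experiments have the same $\mathcal U$.

Let $Q_n$ be the vector of likelihood ratios of hypotheses $3,\dots,m$ to hypothesis $2$ after $n$ observations. With products taken coordinatewise,

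$$\mathcal U(x,\gamma)=\max\big\{g(x),\,-c(e^x+1)-|\gamma|+\mathbb E_2\,\mathcal U(x+Y,\gamma Q_1)\big\}.\tag{24}$$

Sampling forces every $N_j\ge1$, so

$$0\le\mathcal U-g\le(U-g-|\gamma|)^+.\tag{25}$$

We may therefore restrict the supremum to $\tau\le T$, where $T$ is the exit time of $x+S_n$ from $(a,b)$. Since $\mathbb P_j\{Y\ne0\}>0$, the means $\mathbb E_jT$ are bounded uniformly in $x$ and $j$. Thus $\mathcal U$ is convex and Lipschitz in $(e^x,\gamma)$, and $\mathcal U(x,0)=U(x,c)$.

Let $\mathcal D(x;\xi,\gamma)$ be its directional derivative at $(e^x,0)$ in the direction $(e^x\xi,\gamma)$. For $x\notin[a,b]$, this derivative is linear in $(\xi,\gamma)$. At $b$, write

$$\mathcal D(b;\xi,\gamma)=e^b\xi+\psi(\xi,\gamma).$$

By (25), $\psi=0$ for $\xi\ge0$. The function $\psi_0=\psi(-1,\cdot)$ is Lipschitz, vanishes for $|\gamma|\ge\theta_b$, and satisfies $\psi_0(0)=\theta_b>0$.

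For $x\in(a,b)$, dominated convergence in (24) gives

$$\mathcal D(x;\xi,\gamma)=-ce^x\xi-|\gamma|+\mathbb E_2\,\mathcal D(x+Y;\xi,\gamma Q_1).\tag{26}$$

Let $\mathbb G$ be the countable group generated by the values of $Y$. Choose $c$ with $\ell(c)\notin\mathbb G$, and start from $x=b-y$ with $y\in\mathbb G\cap(0,\ell)$. The walk then cannot hit $a$. Iterating (26) up to $T$ gives

$$\mathcal D(b-y;\xi,\gamma)=(\text{a linear function of }(\xi,\gamma))+\mathbb E_2[\psi(\xi,\gamma Q_T);S_T=y].$$

The remainder after $n$ steps vanishes in the limit, since it is at most a constant times $|\xi|\,\mathbb P_2\{T>n\}+\sum_j\gamma_j\mathbb P_j\{T>n\}$.

The linear term is determined by the values for $\xi\ge0$. So both experiments have the same function

$$\gamma\mapsto\mathbb E_2[\psi_0(\gamma Q_T);S_T=y].\tag{27}$$

(b) *Deconvolution.* Let $\omega=\prod_{j\ge3}(I-\mathsf T_j)\psi_0$, where $\mathsf T_j$ doubles the argument $\gamma_j$. Then $|\omega|\le\text{const}\cdot\min_j\gamma_j$, and $\omega=0$ for $|\gamma|\ge\theta_b$. Also $\omega\not\equiv0$, because its sum over all repeated doublings of the coordinates telescopes to $\psi_0$.

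In the coordinates $\log\gamma_j$, the function $\omega$ decays exponentially. Its Fourier transform is therefore real analytic, and nonzero on a dense set. In the same coordinates, (27) with $\omega$ in place of $\psi_0$ is a convolution with a finite measure. It follows that $\mathbb P_2\{S_T=y,\ Q_T\in\cdot\}$ is the same in both experiments.

(c) *Ladder laws.* Let $Z_n$ be the random walk with steps $Z$, whose first coordinate is $S_n$. Let $\chi_+$ and $\chi_-$ be the possibly defective $\mathbb P_2$-laws of $Z_n$ at the first $n$ with $S_n>0$ and with $S_n<0$, respectively.

Let $c\downarrow0$ with $\ell(c)\notin\mathbb G$. The event $\{S_T=y\}$ increases to the event that $S$ first enters $[y,\infty)$ exactly at $y$. Summing over $y>0$, we see that both experiments have the same renewal measure $\sum_{n\ge0}\chi_+^{*n}$. The same argument at the boundary $a$, with the signs of $\xi$ and $y$ reversed, gives the same $\sum_{n\ge0}\chi_-^{*n}$.

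After weighting by $e^{-|y|}$ in the first coordinate, each of $\chi_\pm$ has mass less than $1$. Taking Fourier transforms then shows that the renewal measures determine $\chi_\pm$.

(d) *Factorization.* Put $\Phi(t)=\mathbb E_2e^{it\cdot Z}$. The Spitzer–Baxter factorization for half-spaces [12] states that

$$1-\Phi(t)=(1-\hat\chi_+(t))(1-\hat\chi_-(t))\exp\Big(-\sum_{n\ge1}\tfrac1n\,\mathbb E_2[e^{it\cdot Z_n};S_n=0]\Big).$$

The series converges uniformly because $\mathbb P_2\{S_n=0\}\le(\mathbb E_2e^{Y/2})^n$ and $\mathbb E_2e^{Y/2}<1$. So the last factor is continuous, nonzero, and independent of $t_1$.

The set $\{\Phi=1\}$ is a proper closed subgroup, hence nowhere dense. By (c), the ratio $(1-\tilde\Phi)/(1-\Phi)$ extends to a continuous function that does not depend on $t_1$. Repeating the argument with each reward vector $e_i+e_2$ shows that the ratio is constant. The constant is $1$, because the first coordinate of $Z$ has the same law in both experiments and is not almost surely zero. Thus $\Phi=\tilde\Phi$. ∎

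## 5. Examples

The first two examples test proposed boundaries for symmetric problems with $p=0$. The third shows that a single prior need not suffice.

**A linear threshold.** Suppose that the subject stops once the posterior error probability is at most $c/\varepsilon$. Then $b(c)=\log((\varepsilon-c)/c)$, $\bar c=\varepsilon/2$, and

$$\varphi(c,z)=\frac{c^z(\varepsilon-c)^{1-z}+c^{1-z}(\varepsilon-c)^z}{\varepsilon}.$$

The substitution $t=c/(\varepsilon-c)$ gives $\int_0^{\bar c}\varphi^{-2}dc=\varepsilon/(4z-2)$, so $\nu=(1-\varepsilon)\delta_0$. This boundary is optimal for some symmetric experiment exactly when $\varepsilon\le1$. The evidence must then be all-or-none: each observation reveals the truth with probability $\varepsilon$ and is otherwise uninformative.

**The logarithmic threshold.** For the familiar approximation $b(c)=\log(\bar c/c)$, put $s=c/\bar c$. Then

$$\varphi=\frac{(z-1)s^z+zs^{1-z}}{2z-1},\qquad\int_0^{\bar c}\frac{dc}{\varphi^2}=\frac{\bar c}{z}.$$

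Equation (22) would require $\nu(dt)=(1-4\bar c)\delta_0(dt)+2\bar c\,dt$, which violates the mass condition. No symmetric experiment has this boundary for all $c\in(0,\bar c]$.

**A single prior.** Let $p=1/4$, so that $b\le\log3$. In one symmetric experiment, let $|Y|=\log7$. In another, let $|Y|$ equal $\log3$ or $\infty$, each with probability $1/2$. From even priors, both optimal rules take at most one observation, whose sign is correct with probability $7/8$. Both experiments therefore have

$$V(1/2,d)=\max\Big\{\frac1{2d},\ \frac{21}{32(d+1)}\Big\}.$$

For small $c$, the one-observation rule beats guessing whenever $|x|<\log(21/11)$. So $\ell_0\ge2\log(21/11)>\log3$, and the experiments do not agree up to level $\ell_0$. By Theorem 4, their sampling regions differ, although their reward rates at even priors agree for every delay.
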